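# Presentation Order and Timing of Correlated Memories in the STDP Memory Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of spike-timing-dependent plasticity (STDP) due to Yoon and Kim, $n$ memories are presented with equal amplitudes at different phases of an oscillation and are stored as a single plane. The strength with which a memory is recalled is proportional to the cosine of its angle with this plane. For orthogonal memories, evenly spaced phases make every cosine equal to $\sqrt{2/n}$. We ask what timing can guarantee for the weakest memory when the memories are arbitrary real unit vectors, and we determine the worst case up to absolute constants.

With phases in a half cycle, as in the original model, the answer is $\Theta(n^{-2})$ if the order of presentation is prescribed and $\Theta(n^{-1/2})$ if it can be chosen. Over a full cycle, every cosine can be made larger than $1/(3\sqrt n)$, and four fixed phases suffice with a smaller constant. The last statement is a discrete form of Ball's complex plank theorem for real vectors. The results concern the steady connectivity of the model, not convergence to it.

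## Introduction

STDP strengthens or weakens a synapse according to which of its two neurons fires first, and so it lets a network record the timing of its input. Susman, Brenner and Barak [1] proposed that such a rule stores an oscillating stimulus as a plane of rotation in the connectivity matrix. Yoon and Kim [2] analyzed a model in which a group of memories is presented within one oscillation and stored in one such *memory plane*. The plane depends on the time at which each memory is presented. For orthogonal memories of equal length, they showed that evenly spaced times are optimal and give each memory the cosine $\sqrt{2/n}$ with the plane.

Memories that belong together are seldom orthogonal. The image experiment in [3] makes them so by attaching orthonormal tags, which multiplies the dimension. Without this step, the memories interfere, and some may end up almost perpendicular to the plane that is meant to store them. Can the interference always be overcome by timing alone, so that no memory in the group is lost?

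This question lies between two classical plank theorems. Bang's lemma [4] gives a sum of the memories with coefficients $\pm1$ whose cosine with each of them is at least $1/n$. A single real direction cannot in general do better than $\sin(\pi/2n)$, which is the sharp bound [5, 6]. Ball's complex plank theorem [7] gives a complex vector, and hence a real plane, with all cosines at least $1/\sqrt n$. However, the coefficient of each memory in that vector is inversely proportional to its inner product with the vector [8]. It therefore requires a separate amplitude for each memory, and the model has no such parameter. The extensions of Ball's theorem in [9] also leave the coefficients free. Coefficients of modulus one have recently been studied in discrepancy theory [10, 11], where the aim is to make inner products small. We know of no earlier bound better than order $1/n$ for the present problem.

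In this work, we show that timing alone achieves the order $1/\sqrt n$ for every group of real unit memories, provided that we may choose the order of presentation. Correlations then cost at most a constant factor. If the order is prescribed and the times lie in a half cycle, the best guarantee falls to order $1/n^2$.

The proof uses the two quadrature components of the input in turn. The first covers most memories and leaves a remainder in which no signed sum is long. The second covers this remainder by Bang's lemma. We obtain the first component by maximizing a product, an idea taken from [6–9]. The main new step is to test the maximizer against a Cauchy-distributed displacement.

## Model Setups

### The Memory Plane

Let $n\ge2$, and let $\mathbf m_1,\dots,\mathbf m_n\in\mathbb R^N$ be unit vectors. They need not be orthogonal or linearly independent. The storage phase of [2] is

$$
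\dot{\mathbf x}=-\mathbf x+\mathbf W\mathbf x+\mathbf b(t),\qquad
\dot{\mathbf W}=-\gamma\mathbf W+\rho\,(\mathbf x\mathbf x_\tau^\top-\mathbf x_\tau\mathbf x^\top),
\tag{1}
$$

where $\mathbf x_\tau=\mathbf x(t-\tau)$ and

$$
\mathbf b(t)=\sum_{j=1}^n\sin(\omega t-\xi_j)\,\mathbf m_j,\qquad 0\le\xi_1<\dots<\xi_n<\pi .
\tag{2}
$$

We call $\xi_j$ the sampling time, or phase, of $\mathbf m_j$. The input lies in the memory plane

$$
S=\operatorname{Span}\{\mathbf u,\mathbf v\},\qquad
\mathbf u=-\sum_j\sin\xi_j\,\mathbf m_j,\qquad
\mathbf v=\sum_j\cos\xi_j\,\mathbf m_j .
\tag{3}
$$

When $\dim S=2$, Theorem 1 of [2] gives a periodic solution of (1) with constant connectivity $\mathbf W^*$. This matrix vanishes on $S^\perp$ and acts on $S$ as a quarter turn multiplied by a real number $\lambda$.

The angle $\theta_j$ between $\mathbf m_j$ and $S$ is given by

$$
\cos\theta_j=\max_{\mathbf y\in S\setminus\{\mathbf 0\}}\frac{|\langle\mathbf m_j,\mathbf y\rangle|}{\|\mathbf y\|}.
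\tag{4}
$$

We use this definition also when $S$ is a line, and set $\cos\theta_j=0$ if $S=\{\mathbf 0\}$. Such degeneracy can be removed by an arbitrarily small change of the times, unless all memories are parallel (Appendix B1).

### Strength of Retrieval

In the retrieval phase, the connectivity is frozen and a cue is applied:

$$
\dot{\mathbf x}=-\mathbf x+\mathbf W^*\mathbf x+\sin(\omega t)\,\mathbf m_c .
\tag{5}
$$

Every solution approaches a periodic response $\mathbf x_r^*$. In [2], this response is read out at the times $t^\dagger$ with $\tan(\omega t^\dagger)=\omega$. The following lemma, derived in Appendix A, shows that the angle determines the size of the readout.

> **Lemma A.** For the cue $\mathbf m_c=\mathbf m_j$,
> $$\|\mathbf x_r^*(t^\dagger)\|=\frac{|\lambda|\,\omega}{\sqrt{(1+\omega^2)\,(1+(\omega-\lambda)^2)\,(1+(\omega+\lambda)^2)}}\;\cos\theta_j .$$

The first factor is the same for all cues, so we measure a schedule by $\min_j\cos\theta_j$. For orthonormal memories, $\sum_j\cos^2\theta_j\le2$. Hence no schedule can guarantee more than

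$$
\min_j\cos\theta_j=\sqrt{2/n}.
\tag{6}
$$

## Limits of a Prescribed Order

Even weak correlations can defeat the evenly spaced times $\xi_j=(j-1)\pi/n$. Let $n\ge3$ and $0<\varepsilon<1$. The matrix $\Pi_{jl}=\frac2n\cos(\xi_j-\xi_l)$ is the orthogonal projection of $\mathbb R^n$ onto the span of $(\cos\xi_j)_j$ and $(\sin\xi_j)_j$. Take memories with Gram matrix

$$
G=\frac{I-(1-\varepsilon)\Pi}{1-2(1-\varepsilon)/n}.
$$

They are linearly independent unit vectors, with pairwise inner products at most $2/(n-2)$ in absolute value. Since $G$ is a scalar on the range of $\Pi$, Eq. (4) gives

$$
\cos^2\theta_j=\frac{2\varepsilon}{n-2+2\varepsilon}\qquad\text{for every }j.
$$

Thus all memories are lost as $\varepsilon\to0$.

Adapting the times to the memories prevents a total loss. The next theorem shows how little it guarantees when the order is fixed.

> **Theorem 1** (Prescribed Order).
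>
> **a.** For any unit memories in any given order, there are times $0\le\xi_1<\dots<\xi_n<\pi$ such that
> $$\min_j\cos\theta_j>\frac1{4n^2}.$$
>
> **b.** If $N\ge n\ge16$, there is a list of linearly independent unit memories such that, for all times $0\le\xi_1<\dots<\xi_n<\pi$,
> $$\min_j\cos\theta_j\le\frac{8}{\lfloor n/8\rfloor^2}.$$

Two effects each cost a factor $n$ in part b. Nearly opposite memories that are adjacent in the list must sometimes be presented almost simultaneously, so they nearly cancel. Meanwhile, long runs of similar memories add coherently and dominate the plane. The proof is in Appendix B2.

## Retrieval of Every Memory after Reordering

Our main result is that a change of order removes this obstruction for every group of memories.

> **Theorem 2** (Free Order). Any unit memories $\mathbf m_1,\dots,\mathbf m_n\in\mathbb R^N$ can be relabeled and given times $0\le\xi_1<\dots<\xi_n<\pi$ such that
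> $$\cos\theta_j>\frac1{500\sqrt n}\qquad\text{for every }j.$$
> The relabeling sorts the original list into at most four consecutive groups, each of which keeps its original order.

By Eq. (6), the bound is optimal up to the constant. It does not depend on $N$ or on the correlations.

To describe the proof, define the *radius* of a set $J\subset\{1,\dots,n\}$ by

$$
R(J)=\max_{|c_j|\le1}\Big\|\sum_{j\in J}c_j\mathbf m_j\Big\|
=\max_{\|\mathbf h\|=1}\sum_{j\in J}|\langle\mathbf m_j,\mathbf h\rangle| .
\tag{7}
$$

Bang's lemma covers the memories in $J$ with a cosine of order $1/R(J)$. The radius of the whole group can be as large as $n$. We therefore look for a first direction that misses only a set of radius $O(\sqrt n)$.

> **Lemma B.** There is a vector $\mathbf p=\sum_jc_j\mathbf m_j$, with $|c_j|\le1$ and $\|\mathbf p\|\le\sqrt{2n}$, such that every unit vector $\mathbf h\in\mathbb R^N$ satisfies
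> $$\sum_{j=1}^n\frac{|\langle\mathbf m_j,\mathbf h\rangle|}{1+\langle\mathbf m_j,\mathbf p\rangle^2}\le\sqrt{2n}.\tag{8}$$

The weights in Eq. (8) decay slowly enough for the estimate to survive a random rounding of the coefficients to signs.

> **Lemma C.** There are signs $s_1,\dots,s_n\in\{\pm1\}$ such that $\mathbf a=\sum_js_j\mathbf m_j$ and $J=\{j:|\langle\mathbf m_j,\mathbf a\rangle|<1\}$ satisfy
> $$\|\mathbf a\|^2+R(J)^2\le215^2\,n .$$

The sign $s_j$ decides whether $\mathbf m_j$ is presented near the beginning or near the end of the half cycle. Moving a suitable subset of $J$ slightly toward the middle then creates a second direction, which covers $J$. The details are in Appendices B3–B5.

## Timing over a Full Cycle

Now allow arbitrary phases $\xi_j\in[0,2\pi)$. Adding $\pi$ to a phase has the same effect as negating the memory, so this amounts to allowing changes of sign as well as of order in Eq. (2).

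Put $\mathbf z=\sum_je^{i\xi_j}\mathbf m_j=\mathbf v-i\mathbf u$. The component of the input along $\mathbf m_j$ oscillates with amplitude $|\langle\mathbf m_j,\mathbf z\rangle|$, and the mean of $\|\mathbf b(t)\|^2$ is $\|\mathbf z\|^2/2$. For orthonormal memories, these amplitudes equal $1$ and $\|\mathbf z\|=\sqrt n$.

> **Theorem 3** (Full Cycle and Four Phases). Let $\mathbf m_1,\dots,\mathbf m_n\in\mathbb R^N$ be unit vectors.
>
> **a.** There are phases in $[0,2\pi)$ such that $\cos\theta_j>1/(3\sqrt n)$ for every $j$.
>
> **b.** There are phases in $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ such that
> $$\|\mathbf z\|\le153\sqrt n\qquad\text{and}\qquad|\langle\mathbf m_j,\mathbf z\rangle|\ge\frac1{\sqrt2}\quad\text{for every }j.$$
> For these phases, $\cos\theta_j\ge1/(217\sqrt n)$ for every $j$.

Part b drives every memory at a constant amplitude while keeping the total power of order $n$. For real vectors, it gives the equal-width case of Ball's complex plank theorem, up to a constant, with coefficients restricted to $\{\pm1,\pm i\}$.

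The coefficients $\pm1$ alone cannot do this. For $\mathbf m_j=(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$, every real direction has cosine at most $\sin(\pi/2n)$ with some memory. The proof of Theorem 3 is in Appendix B6.

## Discussion

The table collects the bounds on the best value of $\min_j\cos\theta_j$ that can be guaranteed for all groups of $n$ real unit memories, for $N\ge n\ge16$.

| Allowed schedules | Lower bound | Upper bound |
|---|---|---|
| Evenly spaced times, prescribed order | $0$ | $0$ |
| Half cycle, prescribed order | $1/(4n^2)$ | $8/\lfloor n/8\rfloor^2$ |
| Half cycle, free order | $1/(500\sqrt n)$ | $\sqrt{2/n}$ |
| Four fixed phases | $1/(217\sqrt n)$ | $\sqrt{2/n}$ |
| Full cycle | $1/(3\sqrt n)$ | $\sqrt{2/n}$ |

The order of presentation is irrelevant for orthogonal memories. For correlated memories, it changes the worst-case guarantee by a factor of order $n^{3/2}$. Once the order is free, orthogonalizing the memories can improve this guarantee by only a constant factor. Tags may of course still be needed for decoding, as in [3].

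We have not determined the sharp constants. Those in Theorems 2 and 3b come from a rounding step and are large, so these two results are mainly of asymptotic interest. The schedules depend on the memories, and we have proved only that they exist.

The schedules in Theorems 2 and 3a cluster near $0$ and $\pi$, which can make one quadrature component of the input weak. This does not affect the angle bounds. It does affect the value of $\lambda$ reached at a given learning rate, and hence the common factor in Lemma A. We have not studied the stability of the corresponding solutions of (1). It remains open whether the amplitude and power bounds of Theorem 3b can be achieved within a half cycle, for instance with the three phases $0,\frac\pi2,\pi$.

## Appendix A: Derivation of the Retrieval Strength

Identify $S$ isometrically with $\mathbb C$, so that $\mathbf W^*$ acts as multiplication by $i\lambda$. Let $c$ be the projection of $\mathbf m_j$ onto $S$, so that $|c|=\cos\theta_j$. The component in $S$ of the periodic solution of Eq. (5) is

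$$
\frac c{2i}\left(\frac{e^{i\omega t}}{1+i(\omega-\lambda)}-\frac{e^{-i\omega t}}{1-i(\omega+\lambda)}\right).
$$

At $t=t^\dagger$ we have $e^{i\omega t}=\pm(1+i\omega)/\sqrt{1+\omega^2}$, and the bracket equals

$$
\pm\frac{2\lambda\omega}{\sqrt{1+\omega^2}\,(1+i(\omega-\lambda))\,(1-i(\omega+\lambda))}.
$$

The component in $S^\perp$ is a multiple of $\sin\omega t-\omega\cos\omega t$, which vanishes at $t^\dagger$. Taking the modulus proves Lemma A. ∎

## Appendix B: Proofs of the Main Results

### B1: Preliminaries

**Small changes of the times.** If a fixed linear combination of $\mathbf u$ and $\mathbf v$ is nonzero, its quotient in Eq. (4) depends continuously on the times. Hence strict positive lower bounds on the $\cos\theta_j$ persist under small changes of the times. Moreover,

$$
\mathbf u\wedge\mathbf v=\sum_{j<l}\sin(\xi_l-\xi_j)\,\mathbf m_j\wedge\mathbf m_l .
$$

The functions $\sin(\xi_l-\xi_j)$ are linearly independent and analytic. Thus $\dim S=2$ for a dense set of times, unless all memories are parallel.

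**Bang's lemma.** We use three forms of the argument in [4].

> **Lemma D.** Let $J\subset\{1,\dots,n\}$.
>
> **a.** For any $\mathbf y_0$, there are signs such that $\mathbf w=\mathbf y_0+\sum_{j\in J}s_j\mathbf m_j$ satisfies $|\langle\mathbf m_j,\mathbf w\rangle|\ge1$ for $j\in J$.
>
> **b.** There is a signed sum $\mathbf w=\sum_{j=1}^ns_j\mathbf m_j$ with $\|\mathbf w\|\le\sqrt n+R(J)$ and $|\langle\mathbf m_j,\mathbf w\rangle|\ge1$ for $j\in J$.
>
> **c.** There is a subset $A\subset J$ such that $\mathbf w=\sum_{j\in A}\mathbf m_j$ satisfies $|\langle\mathbf m_j,\mathbf w\rangle|\ge\frac12$ for $j\in J$.

*Proof.* For part a, choose the signs to maximize $\|\mathbf w\|$. Then $\|\mathbf w-2s_j\mathbf m_j\|^2\le\|\mathbf w\|^2$, so $s_j\langle\mathbf m_j,\mathbf w\rangle\ge1$.

For part b, a sum over $j\notin J$ with independent uniform signs has expected squared norm $n-|J|$. Take one such sum $\mathbf y_0$ with $\|\mathbf y_0\|\le\sqrt n$, and apply part a.

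For part c, choose $A$ to maximize $\|\mathbf w\|$. Removing $j\in A$ shows that $\langle\mathbf m_j,\mathbf w\rangle\ge\frac12$. Adding $j\in J\setminus A$ shows that $\langle\mathbf m_j,\mathbf w\rangle\le-\frac12$. ∎

**Two quoted results.** These are used only in the proof of Lemma C.

*Subgaussian rounding* [12, Theorem 1.3]. Given vectors $\mathbf m_j$ of norm at most one and numbers $c_j\in[-1,1]$, there are random signs $s_j$ such that $\mathbf d=\sum_j(s_j-c_j)\mathbf m_j$ satisfies

$$
\mathbb E\,e^{\langle\mathbf y,\mathbf d\rangle}\le e^{20\|\mathbf y\|^2}\qquad\text{for all }\mathbf y\in\mathbb R^N.
\tag{9}
$$

*The little Grothendieck inequality*, in the form of Nesterov [13]. If $M$ is a real positive semidefinite $n\times n$ matrix, then

$$
\max\{\operatorname{tr}(MX):X\succeq0,\ X_{jj}=1\}\le\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Ms .
$$

This semidefinite program and its dual are strictly feasible. By duality, there is therefore a diagonal matrix $D$ with

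$$
M\preceq D,\qquad\operatorname{tr}D\le\frac\pi2\max_{s\in\{\pm1\}^n}s^\top Ms .
\tag{10}
$$

### B2: Proof of Theorem 1

**Part a.** Apply Lemma D-a with $J=\{1,\dots,n\}$ and $\mathbf y_0=\sum_j3j\,\mathbf m_j$. The resulting vector $\mathbf w=\sum_j(3j+s_j)\mathbf m_j$ satisfies $|\langle\mathbf m_j,\mathbf w\rangle|\ge1$ for every $j$, and

$$
\|\mathbf w\|\le\tfrac32n(n+1)+n<4n^2 .
$$

The times $\xi_j=\arcsin\frac{3j+s_j}{3n+2}$ increase strictly and lie in $(0,\pi/2)$. They give $\mathbf u=-\mathbf w/(3n+2)$, so the claim follows from Eq. (4).

**Part b.** Let $k=\lfloor n/8\rfloor\ge2$. Form a list $\mathbf m_1^0,\dots,\mathbf m_n^0$ that begins with two consecutive segments of length $4k$, each of the form

$$
\underbrace{\mathbf f,\dots,\mathbf f}_{k},\quad
\mathbf e_1,-\mathbf e_1,\dots,\mathbf e_k,-\mathbf e_k,\quad
\underbrace{\mathbf f',\dots,\mathbf f'}_{k}.
$$

Here the vectors $\mathbf f,\mathbf f',\mathbf e_1,\dots,\mathbf e_k$ of both segments, together with the remaining $n-8k$ entries, form an orthonormal set. With further orthonormal vectors $\mathbf g_1,\dots,\mathbf g_n$, orthogonal to all of these, put

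$$
\mathbf m_j=\sqrt{1-1/k}\;\mathbf m_j^0+\mathbf g_j/\sqrt k .
$$

These are linearly independent unit vectors. Their span has dimension $n$, so we may regard them as vectors in $\mathbb R^N$.

Fix increasing times in $[0,\pi)$. In one of the two segments, the times lie in an interval of length at most $\pi/2$. We work in that segment. Write the sums of $e^{i\xi_j}$ over its first and last runs of $k$ entries as $re^{i\beta}$ and $r'e^{i\beta'}$, taking each argument between the extreme times of its run. Then

$$
r,r'\ge k/\sqrt2,\qquad \ell:=\beta'-\beta\in(0,\pi/2].
$$

The times of the $k$ middle pairs lie in $[\beta,\beta']$. Hence one pair, with indices $j$ and $j+1$, satisfies $\xi_{j+1}-\xi_j\le\ell/k$.

Every $\mathbf y\in S$ has the form $\mathbf y=\sum_l\varphi(\xi_l)\mathbf m_l$, where $\varphi$ is a real linear combination of $\cos$ and $\sin$. Put $Y=|\varphi(\beta)|+|\varphi(\beta')|$. The components of $\mathbf y$ along $\mathbf f$ and $\mathbf f'$ give

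$$
\|\mathbf y\|^2\ge\Big(1-\frac1k\Big)\big(r^2\varphi(\beta)^2+r'^2\varphi(\beta')^2\big)\ge\frac{k^2Y^2}{8}.
\tag{11}
$$

We also have

$$
\varphi(\xi)=\frac{\varphi(\beta)\sin(\beta'-\xi)+\varphi(\beta')\sin(\xi-\beta)}{\sin\ell},
$$

so $|\varphi|\le Y$ and $|\varphi'|\le Y/\sin\ell$ on $[\beta,\beta']$. Therefore

$$
|\langle\mathbf m_j,\mathbf y\rangle|
=\Big|\Big(1-\frac1k\Big)\big(\varphi(\xi_j)-\varphi(\xi_{j+1})\big)+\frac{\varphi(\xi_j)}k\Big|
\le\frac Yk\Big(\frac\ell{\sin\ell}+1\Big)
\le\frac Yk\Big(\frac\pi2+1\Big).
$$

The index $j$ does not depend on $\mathbf y$. Together with Eq. (11), this gives

$$
\cos\theta_j\le\frac{\sqrt8\,(\pi/2+1)}{k^2}<\frac8{k^2}.\qquad∎
$$

### B3: Proof of Lemma B

Consider

$$
\Phi(\mathbf y)=\sum_{j=1}^n\log\big(1+\langle\mathbf m_j,\mathbf y\rangle^2\big)-2n\log\big(2n+\|\mathbf y\|^2\big).
$$

The sum is at most $n\log(1+\|\mathbf y\|^2)$, so $\Phi\to-\infty$ at infinity. Let $\mathbf p$ be a global maximizer, and write $p_j=\langle\mathbf m_j,\mathbf p\rangle$.

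**Norm and coefficients.** The equation $\nabla\Phi(\mathbf p)=\mathbf 0$ reads

$$
\mathbf p=\sum_jc_j\mathbf m_j,\qquad c_j=\frac{2n+\|\mathbf p\|^2}{2n}\cdot\frac{p_j}{1+p_j^2}.
$$

Taking the inner product with $\mathbf p$ gives

$$
\|\mathbf p\|^2=\frac{2n+\|\mathbf p\|^2}{2n}\sum_j\frac{p_j^2}{1+p_j^2}\le\frac{2n+\|\mathbf p\|^2}2 .
$$

Hence $\|\mathbf p\|^2\le2n$. The first factor in $c_j$ is then at most $2$, and the second is at most $\frac12$ in absolute value. Thus $|c_j|\le1$.

**A Cauchy displacement.** Let $T$ have density $1/(\pi(1+t^2))$. For real $\alpha,\kappa$ and $\beta>0$,

$$
\mathbb E\log\big((\alpha+\kappa T)^2+\beta^2\big)=\log\big(\alpha^2+(\beta+|\kappa|)^2\big).
\tag{12}
$$

For $\kappa>0$, this is the Poisson formula at $\zeta=i\kappa$ for the function $\log|\zeta+\alpha+i\beta|^2$. That function is harmonic in the closed upper half-plane and has logarithmic growth. The case $\kappa<0$ follows from the symmetry of $T$, and $\kappa=0$ is trivial.

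Fix a unit vector $\mathbf h$, and put

$$
h_j=\langle\mathbf m_j,\mathbf h\rangle,\qquad
\alpha=\langle\mathbf p,\mathbf h\rangle,\qquad
\beta=\sqrt{2n+\|\mathbf p\|^2-\alpha^2}>0 .
$$

Then $2n+\|\mathbf p+t\mathbf h\|^2=(\alpha+t)^2+\beta^2$. By Eq. (12), for $\kappa\ge0$,

$$
\mathbb E\,\Phi(\mathbf p+\kappa T\mathbf h)
=\sum_j\log\big(p_j^2+(1+\kappa|h_j|)^2\big)-2n\log\big(\alpha^2+(\beta+\kappa)^2\big).
$$

Since $\mathbf p$ is a global maximizer, this expression is at most $\Phi(\mathbf p)$, with equality at $\kappa=0$. Its right derivative at $0$ is therefore nonpositive, that is,

$$
\sum_j\frac{|h_j|}{1+p_j^2}\le\frac{2n\beta}{2n+\|\mathbf p\|^2}\le\frac{2n}{\sqrt{2n+\|\mathbf p\|^2}}\le\sqrt{2n}.\qquad∎
$$

### B4: Proof of Lemma C

Take $\mathbf p$ and $c_j$ from Lemma B. Put $p_j=\langle\mathbf m_j,\mathbf p\rangle$ and $q_j=1/(1+p_j^2)$.

**A bound for the radius of every subset.** The matrix $M_{jl}=q_jq_l\langle\mathbf m_j,\mathbf m_l\rangle$ is positive semidefinite. By Eq. (8),

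$$
\max_{s\in\{\pm1\}^n}s^\top Ms=\max_{\|\mathbf h\|=1}\Big(\sum_jq_j|\langle\mathbf m_j,\mathbf h\rangle|\Big)^2\le2n .
$$

Eq. (10) gives numbers $\delta_j\ge0$ with $\sum_j\delta_j\le\pi n$ such that

$$
\Big\|\sum_jy_jq_j\mathbf m_j\Big\|^2\le\sum_j\delta_jy_j^2\qquad\text{for all }y\in\mathbb R^n.
$$

Apply this to vectors $y$ supported on $J$ with $|y_j|\le1/q_j$. We obtain, simultaneously for all sets $J$,

$$
R(J)^2\le\sum_{j\in J}\delta_j\,(1+p_j^2)^2 .
\tag{13}
$$

**Rounding.** Choose random signs as in Eq. (9). Put

$$
\mathbf a=\sum_js_j\mathbf m_j=\mathbf p+\mathbf d,\qquad
J=\{j:|\langle\mathbf m_j,\mathbf a\rangle|<1\},\qquad
t_j=\max(|p_j|-1,0).
$$

If $t_j>0$, the event $j\in J$ requires $-\operatorname{sign}(p_j)\langle\mathbf m_j,\mathbf d\rangle>t_j$. The Chernoff bound from Eq. (9) gives

$$
\mathbb P(j\in J)\le e^{-t_j^2/80},
$$

which also holds when $t_j=0$. Since $1+p_j^2\le3+2t_j^2$,

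$$
(1+p_j^2)^2\,\mathbb P(j\in J)\le\Big((3+2t_j^2)\,e^{-t_j^2/160}\Big)^2\le\Big(3+\frac{320}e\Big)^2<121^2 .
$$

By Eq. (13), $\mathbb E\,R(J)^2\le121^2\pi n$.

Expanding Eq. (9) at $\pm t\mathbf h$ for small $t$ gives $\mathbb E\langle\mathbf h,\mathbf d\rangle^2\le40$ for each unit vector $\mathbf h$. The vector $\mathbf d$ lies in the span of the memories, which has dimension at most $n$. Hence $\mathbb E\|\mathbf d\|^2\le40n$, and

$$
\mathbb E\|\mathbf a\|^2\le2\|\mathbf p\|^2+2\,\mathbb E\|\mathbf d\|^2\le84n .
$$

Altogether,

$$
\mathbb E\big(\|\mathbf a\|^2+R(J)^2\big)\le(84+121^2\pi)\,n<215^2\,n ,
$$

so some outcome has the required property. ∎

### B5: Proof of Theorem 2

Take $s_j$, $\mathbf a$ and $J$ from Lemma C. Apply Lemma D-c to $J$, obtaining $A\subset J$ and $\mathbf w=\sum_{j\in A}\mathbf m_j$. Then $\|\mathbf w\|\le R(J)\le215\sqrt n$.

Define $\alpha\in(0,\pi/2)$ by $1-\cos\alpha=1/(860\sqrt n)$, and assign provisional times

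$$
\xi_j=\begin{cases}
0, & s_j=1,\ j\notin A,\\
\alpha, & s_j=1,\ j\in A,\\
\pi-\alpha, & s_j=-1,\ j\in A,\\
\pi, & s_j=-1,\ j\notin A .
\end{cases}
$$

By Eq. (3),

$$
\mathbf u=-\sin\alpha\;\mathbf w,\qquad
\mathbf v=\mathbf a-(1-\cos\alpha)\sum_{j\in A}s_j\mathbf m_j .
$$

In particular, $\|\mathbf v-\mathbf a\|\le(1-\cos\alpha)R(J)\le\frac14$.

For $j\in J$, the vector $\mathbf w\in S$ gives

$$
\cos\theta_j\ge\frac{1/2}{215\sqrt n}=\frac1{430\sqrt n}.
$$

For $j\notin J$, we have $|\langle\mathbf m_j,\mathbf a\rangle|\ge1$, and the vector $\mathbf v\in S$ gives

$$
\cos\theta_j\ge\frac{3/4}{215\sqrt n+1/4}\ge\frac1{430\sqrt n}.
$$

Finally, move the times slightly so that they are distinct, lie in $[0,\pi)$, and increase with the original index within each of the four groups. By Appendix B1, all cosines remain larger than $1/(500\sqrt n)$. Relabeling the memories by their times completes the proof. ∎

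### B6: Proof of Theorem 3

**Part a.** Take $\mathbf p=\sum_jc_j\mathbf m_j$ from Lemma B, and let $J=\{j:|\langle\mathbf m_j,\mathbf p\rangle|<\frac12\}$. Eqs. (7) and (8) give $R(J)\le\frac54\sqrt{2n}$. By Lemma D-b, there is a signed sum $\mathbf w=\sum_js_j\mathbf m_j$ with

$$
|\langle\mathbf m_j,\mathbf w\rangle|\ge1\quad(j\in J),\qquad
\|\mathbf w\|\le\Big(1+\frac54\sqrt2\Big)\sqrt n<3\sqrt n .
$$

For $0<\varepsilon<1$, choose the phases by

$$
\sin\xi_j=\varepsilon c_j,\qquad\cos\xi_j=s_j\sqrt{1-\varepsilon^2c_j^2}.
$$

Then $\mathbf u=-\varepsilon\mathbf p$. For $j\notin J$, this gives

$$
\cos\theta_j\ge\frac1{2\sqrt{2n}}>\frac1{3\sqrt n}.
$$

Moreover, $\mathbf v\to\mathbf w$ as $\varepsilon\to0$. For sufficiently small $\varepsilon$, the vector $\mathbf v$ therefore gives $\cos\theta_j>1/(3\sqrt n)$ for every $j\in J$.

**Part b.** Take $\mathbf a=\sum_js_j\mathbf m_j$ and $J$ from Lemma C. Apply Lemma D-b to this $J$, obtaining $\mathbf w=\sum_js_j'\mathbf m_j$. Put

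$$
\mathbf z=\frac{\mathbf a+i\mathbf w}{1+i}=\sum_j\frac{s_j+is_j'}{1+i}\,\mathbf m_j .
$$

Each coefficient belongs to $\{\pm1,\pm i\}$.

For every $j$, at least one of the real numbers $\langle\mathbf m_j,\mathbf a\rangle$ and $\langle\mathbf m_j,\mathbf w\rangle$ has absolute value at least $1$. Hence $|\langle\mathbf m_j,\mathbf z\rangle|\ge1/\sqrt2$. Also,

$$
\sqrt2\,\|\mathbf z\|\le\sqrt{\|\mathbf a\|^2+\big(R(J)+\sqrt n\big)^2}
\le\sqrt{\|\mathbf a\|^2+R(J)^2}+\sqrt n\le216\sqrt n ,
$$

so $\|\mathbf z\|\le153\sqrt n$.

The real and imaginary parts of $\mathbf z$ lie in $S$. The Cauchy–Schwarz inequality, applied to the projection of $\mathbf m_j$ onto $S$, therefore gives

$$
\cos\theta_j\ge\frac{|\langle\mathbf m_j,\mathbf z\rangle|}{\|\mathbf z\|}\ge\frac1{217\sqrt n}.\qquad∎
$$

## References

[1] L. Susman, N. Brenner, and O. Barak, "Stable memory with unstable synapses," *Nature Communications*, vol. 10, 2019.

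[2] H.-G. Yoon and P. Kim, "STDP-based associative memory formation and retrieval," arXiv:2107.02429, 2021.

[3] H.-G. Yoon and P. Kim, "A STDP-based encoding method for associative and composite data," arXiv:2104.12249, 2021.

[4] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, pp. 990–993, 1951.

[5] Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," *Geom. Funct. Anal.*, vol. 27, pp. 1367–1377, 2017.

[6] O. Ortega-Moreno, "An optimal plank theorem," *Proc. Amer. Math. Soc.*, vol. 149, pp. 1225–1237, 2021.

[7] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, pp. 433–442, 2001.

[8] O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961, 2021.

[9] A. Glazyrin, R. Karasev, and A. Polyanskii, "Extensions of polynomial plank covering theorems," arXiv:2211.10886, 2022.

[10] T. Kobos and M. Varivoda, "A complex analogue of Spencer's six standard deviations theorem and the complex Banach–Mazur distance," arXiv:2602.12868, 2026.

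[11] N. Guillen and V. A. Kobzar, "The Komlós conjecture for complex discrepancy," arXiv:2609.15071, 2026.

[12] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: a cure for the Banaszczyk blues," in *Proc. 50th ACM Symposium on Theory of Computing*, 2018. Theorem numbering as in arXiv:1708.01079.

[13] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, pp. 141–160, 1998.
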